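# Acyclic Pattern Counting under Local Differential Privacy via a Single Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang, and Dong gave an unbiased mechanism that counts any $k$-edge tree under edge local differential privacy. Its error is $\tilde O(\sqrt N d^k)$ on graphs with $N$ nodes and unknown maximum degree $d$. We give a short proof of their theorem, for the same mechanism. If the noise variables are switched on one at a time, from the leaves toward the root, then each of them enters the output linearly. The whole error is therefore one martingale. Unbiasedness is immediate, and one application of Azuma's inequality bounds the error. The dependence on the failure probability $\beta$ improves from $\beta^{-1/2}$ to $\mathrm{polylog}(1/\beta)$. A supplementary calculation recovers the explicit constants of the original theorem.

## 1 Introduction

Counts of small patterns are basic statistics of a network, and they can reveal private relationships. Under edge local differential privacy (edge-LDP), every node knows only its own edges and must randomize what it reports. Hu, Wang, and Dong [8, Theorems 6.2 and 6.4] showed that any tree with $k$ edges can be counted in this model without bias, with linear communication, and with error $\tilde O(\sqrt N d^k)$. As in their paper, $\tilde O$ hides logarithmic factors and treats $k$ and the privacy budget $\varepsilon$ as constants.

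Their mechanism gives each node a random position in the tree and passes noisy subtree counts toward the root. It is easy to describe, but its analysis meets two difficulties.

**Challenge 1. Overlapping instances.** Copies of the pattern that share nodes are not sampled independently. The proof in [8] classifies pairs of copies by their overlap, sums the covariances, and applies Chebyshev's inequality.

**Challenge 2. Noise that depends on noise.** Noisy counts are multiplied together, and the noise in each round is scaled by a global maximum of earlier noisy counts. The proof in [8] uses an induction for unbiasedness, a Chernoff bound for marked degrees, and a concentration bound for Laplace sums in every round.

*Can one argument account for both sources of error?*

It can. Order the noise variables from the leaves to the root, and switch them on one by one. When a variable is switched on, every maximum that it affects is still multiplied by zero. The output therefore moves by that variable times a coefficient determined by the past. Revealing the random positions beforehand gives the first $N$ steps of the same martingale. Our contributions are as follows.

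1. We prove the theorem of [8] from this identity and Azuma's inequality (Section 4, with proofs in Appendix A.1). The proof needs no covariances, no Chernoff bound, no concentration bound for Laplace sums, and no separate induction for unbiasedness.
2. The resulting bound holds for all $\varepsilon$ and $\beta$. It remains $\tilde O(\sqrt N d^k)$ for $\beta=1/\mathrm{poly}(N)$, whereas the bound in [8] already exceeds the largest possible count $Nd^k$ at $\beta=1/N$.
3. The short proof has a larger leading constant in $k$ than [8]. Section 5 recovers the exact inequality stated there from the same identity, apart from two extreme parameter ranges in which we show that it can fail.

## 2 Related Work

The mechanism studied here is entirely due to Hu, Wang, and Dong [8]. It combines a variant of color-coding [1] with the bottom-up evaluation of acyclic queries [11]. Multi-round private aggregation was used earlier for walks by Betzer, Suppakitpaisarn, and Hillebrand [3].

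Chen and Peng [6] later treated arbitrary patterns. For $k$-edge trees they obtain error $\tilde O(\sqrt N d^{k-1})$ with constant probability, together with a matching lower bound. Their algorithm takes a public degree bound and $k+2$ rounds. It combines sketching, convex fitting, hashing, and successive edge replacements, and its analysis is much longer. Their theorem does not assert unbiasedness or linear communication. We do not reprove their sharper exponent.

Our probabilistic tools are standard. Exposing independent choices one at a time is the method of bounded differences [9]. Degree-dependent concentration for non-private color-coding appears in Bressan, Leucci, and Panconesi [4]. Rutter, Liu, and Rahimian [10] use a martingale over privatized node labels for a different network statistic. What we add is the observation that bottom-up exposure linearizes the adaptively scaled noise of [8].

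## 3 Preliminaries

### 3.1 Notations

The input is a simple graph $G$ on nodes $1,\dots,N$, with $M$ edges and maximum degree $d$. The neighborhood of node $i$ is $\mathcal N(i)$. Throughout, $\varepsilon>0$, $0<\beta<1$, and asymptotic statements assume $d\ge1$.

As in [8], an acyclic pattern is a tree $\mathcal T$ with $k\ge1$ edges. Put $q=k+1$. Root $\mathcal T$ anywhere, and number its *vertices* $0,\dots,k$ so that children precede their parents. The root is then $k$. Let $\mathcal C(\ell)$ be the set of children of $\ell$, and let $\mathcal L$ be the set of leaves, meaning vertices without children.

An *embedding* is an injective map from vertices to nodes that sends edges to edges. The goal is to estimate the number $Q_{\mathcal T}$ of embeddings. Dividing by the number of automorphisms of $\mathcal T$ gives the number of copies.

At most $d^k$ embeddings send a given vertex to a given node, since growing the tree outward from that vertex offers at most $d$ choices per edge. In particular, $Q_{\mathcal T}\le Nd^k$.

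### 3.2 Local Differential Privacy

We use the model of [8]. Each node computes its reports from its own edges and from earlier reports, and may send them to its neighbors and to an untrusted analyzer. A mechanism is *$\varepsilon$-edge-LDP* if adding or removing one edge changes the probability of any event about the sequence of reported values by a factor of at most $e^\varepsilon$.

The Laplace distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. A shift by at most $\varepsilon b$ changes this density by a factor of at most $e^\varepsilon$ [7]. A variable $\eta\sim\mathrm{Lap}(b)$ satisfies $\Pr[|\eta|>x]=e^{-x/b}$, and its sign is uniform and independent of $|\eta|$.

### 3.3 A Useful Concentration Bound

**Lemma 3.1 (Azuma [2]).** *Let $Z_0,\dots,Z_n$ be a martingale with $|Z_t-Z_{t-1}|\le c_t$ for constants $c_t$. For every $s>0$,*
$$\Pr\Big[|Z_n-Z_0|>\sqrt{2s\textstyle\sum_t c_t^2}\Big]\le 2e^{-s}.$$

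## 4 LDP Acyclic Pattern Counting

We first recall the mechanism, then examine it without noise, and finally switch the noise on.

### 4.1 The Mechanism

Each node $i$ draws a uniform *mark* $r_i\in\{0,\dots,k\}$ and noise variables $\eta_i^{(c)}\sim\mathrm{Lap}(1/\varepsilon)$ for $0\le c<k$. All draws are independent. From the leaves upward, define
$$
X_i^{(\ell)}=\mathbf 1\{r_i=\ell\}\prod_{c\in\mathcal C(\ell)}Y_i^{(c)},
\qquad
Y_i^{(c)}=\sum_{j\in\mathcal N(i)}X_j^{(c)}+S_c\,\eta_i^{(c)}. \tag{1}
$$
Here $S_c=1$ if $c$ is a leaf, and $S_c=\max_j|X_j^{(c)}|$ otherwise. The output is
$$
\mathcal M_{\mathcal T}=q^q\,F(r,\eta),\qquad\text{where}\quad F(r,\eta)=\sum_iX_i^{(k)}.
$$

In the first round, the nodes announce their marks, which determine $X^{(\ell)}$ for every leaf $\ell$. Each non-leaf $\ell$ then has one round, in increasing order. The nodes marked $\ell$ receive the scales $S_c$, $c\in\mathcal C(\ell)$, from the analyzer. They evaluate (1) and report $X_i^{(\ell)}$ to the analyzer and to their neighbors marked with the parent of $\ell$.

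**Communication and computation analysis.** There are $k+2-|\mathcal L|$ rounds. Each node reports a mark and at most one value, and receives at most $k$ scales. For constant $k$, the protocol thus sends $O(M+N)$ numbers and takes $O(d)$ time per node and $O(N)$ time at the analyzer. No party needs to know $d$.

### 4.2 Non-Private Counting

Call an embedding $\varphi$ *marked* if $r_{\varphi(\ell)}=\ell$ for every vertex $\ell$. Without noise, the recursion counts marked embeddings, and no single mark has much influence.

**Lemma 4.1.** *$F(r,0)$ is the number of marked embeddings. Its expectation is $q^{-q}Q_{\mathcal T}$, and changing one mark changes it by at most $d^k$.*

### 4.3 Integrating DP

Privacy holds for the reason given in [8]: once the marks are fixed, an edge is read in at most one noisy sum.

**Theorem 4.2.** *The mechanism $\mathcal M_{\mathcal T}$ is $\varepsilon$-edge-LDP.*

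For utility, list the noise variables as $\eta_1,\dots,\eta_{kN}$: first all $\eta_i^{(0)}$, then all $\eta_i^{(1)}$, and so on. Let $d_i^{(\ell)}$ be the number of neighbors of $i$ marked $\ell$, and put $\eta_i^{(k)}=0$. Call $\Delta>0$ *admissible* for $(r,\eta)$ if
$$d_i^{(\ell)}+|\eta_i^{(\ell)}|\le\Delta\quad\text{for all } i,\ell.$$
In this section we only need the choice $\Delta=d+\max_t|\eta_t|$. The following deterministic identity is the main step.

**Lemma 4.3.** *There are functions $a_t=a_t(r,\eta_1,\dots,\eta_{t-1})$ such that*
$$F(r,\eta)=F(r,0)+\sum_{t=1}^{kN}a_t\eta_t,$$
*and $|a_t|\le\Delta^{k-1}$ whenever $\Delta$ is admissible for $(r,\eta)$.*

The two lemmas describe a martingale with $N$ steps for the marks and $kN$ steps for the noise. This gives the main theorem.

**Theorem 4.4.** *For every $G$, $\mathcal T$, $\varepsilon$, and $\beta$, we have $\mathbb E[\mathcal M_{\mathcal T}]=Q_{\mathcal T}$. Moreover, with $L=\ln(2kN/\beta)/\varepsilon$, with probability at least $1-\beta$,*
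$$
|\mathcal M_{\mathcal T}-Q_{\mathcal T}|\le q^q\sqrt{2N\ln(4/\beta)}\,\Big(d^k+\sqrt k\,L\,(d+L)^{k-1}\Big)=\tilde O(\sqrt N d^k).
$$

## 5 Optimization in Constants

Theorems 4.2 and 4.4 establish the asymptotic result of [8]. That paper also states an explicit inequality with a smaller dependence on $k$. Put
$$\lambda=\ln(12kN/\beta),\qquad \gamma=q\sqrt{8\lambda}/\varepsilon,\qquad \hat d=\max(d,\lceil\gamma^2\rceil).$$

**Theorem 5.1.** *Let $\varepsilon\le\sqrt{8q/3}$. If $k=1$, suppose also that $\lambda\le N$. With probability at least $1-\beta$,*
$$
|\mathcal M_{\mathcal T}-Q_{\mathcal T}|\le q\sqrt{2N/\beta}\,(d+q)^k+kq\gamma\sqrt N\,\big(\hat d+\gamma\sqrt{\hat d}+\gamma\big)^{k-1}. \tag{2}
$$

The proof (Appendix A.2) applies Lemma 4.3 with a $\Delta$ close to $d/q$ when $d$ is large. To match the constants, it brings back two estimates from [8], which we reprove in shortened form: a second moment for the marks and a Chernoff bound for marked degrees. Section 4 needs neither.

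**Remark.** The condition on $\varepsilon$ is assumed in the proof in [8], although the statement there omits it. The condition for $k=1$ is needed because the sub-Gaussian bound for Laplace sums quoted in [8, Lemma 3.6] fails far in the tail. Appendix A.3 shows that (2) becomes false if either condition is dropped. Theorem 4.4 needs neither condition.

## 6 Future Work

Theorem 4.4 attributes the term $\sqrt N d^k$ to the marks. The noise contributes only $\tilde O(\sqrt N d^{k-1})$, which is the optimal order by [6]. It would be interesting to reach that order with an equally short analysis, while keeping unbiasedness and linear communication and without a public degree bound.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM* 42(4):844–856, 1995.

[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19(3):357–367, 1967.

[3] L. Betzer, V. Suppakitpaisarn, and Q. Hillebrand. Publishing number of walks and Katz centrality under local differential privacy. *UAI*, 2024.

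[4] M. Bressan, S. Leucci, and A. Panconesi. Motivo: fast motif counting via succinct color coding and adaptive sampling. arXiv:1906.01599, 2019.

[5] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14(3), 2011.

[6] X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 265–284, 2006.

[8] Y. Hu, K. Wang, and W. Dong. Acyclic graph pattern counting under local differential privacy. *Proc. ACM Manag. Data* 4(3), Article 129, 2026. arXiv:2603.19671.

[9] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

[10] T. A. Rutter, Y. Liu, and M. A. Rahimian. Differential privacy for network connectedness indices. arXiv:2603.15609, 2026.

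[11] M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 82–94, 1981.

## A Appendix

### A.1 Proofs of the Main Results

**Proof of Lemma 4.1.** Expanding (1) with $\eta=0$ counts the edge-preserving maps $\varphi$ with $r_{\varphi(\ell)}=\ell$ for all $\ell$. Such a map is injective because each node has only one mark. Each embedding is marked with probability $q^{-q}$, which gives the expectation.

Marked embeddings that avoid node $i$ do not depend on $r_i$. Those that use $i$ send the vertex $r_i$ to it, so their number lies in $[0,d^k]$ for every value of $r_i$. ∎

**Proof of Theorem 4.2.** Fix the marks, whose law does not depend on $G$. Suppose that each node $i$ even reports all $Y_i^{(c)}$ with $c\in\mathcal C(r_i)$; its true report is a function of these. Given the preceding reports, $Y_i^{(c)}$ is Laplace with a known scale $S_c/\varepsilon$ and center $\sum_{j\in\mathcal N(i)}X_j^{(c)}$.

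An edge affects a center only if the mark $c$ of one endpoint is a child of the mark of the other. In that case it shifts just one center, by at most $S_c$. So on two graphs differing in one edge, all conditional laws agree except possibly one, which changes by a factor of at most $e^\varepsilon$. (If $S_c=0$, there is no shift.) The same factor therefore bounds the change in the joint law. ∎

**Proof of Lemma 4.3.** Start with zero noise and switch on $\eta_1,\eta_2,\dots$ in order. Consider the step that switches on $\eta_t=\eta_i^{(c)}$. Let $c,\ell_1,\dots,\ell_m=k$ be the path from $c$ to the root, and put
$$w_j^{(s)}=\mathbf 1\{r_j=\ell_s\}\prod_{b\in\mathcal C(\ell_s),\ b\text{ off the path}}Y_j^{(b)}.$$
These weights, like $X^{(c)}$ and $S_c$, do not depend on $\eta_t$.

*Linearity.* The step adds $\eta_tz^{(1)}$ to the vector $X^{(\ell_1)}$, where $z^{(1)}_i=S_cw_i^{(1)}$ and the other entries of $z^{(1)}$ vanish. Every $\ell_s$ exceeds $c$, so $\eta^{(\ell_s)}$ is still zero and the maximum $S_{\ell_s}$ drops out of (1). Inductively, the step therefore adds $\eta_tz^{(s)}$ to $X^{(\ell_s)}$, where
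$$z_j^{(s+1)}=w_j^{(s+1)}\sum_{h\in\mathcal N(j)}z_h^{(s)}.$$
Thus $F$ changes by $a_t\eta_t$, and $a_t=\sum_jz_j^{(m)}$ depends only on $r,\eta_1,\dots,\eta_{t-1}$.

*Size.* An admissible $\Delta$ stays admissible when some noise is switched off. Hence (1) gives $|Y_j^{(b)}|\le\Delta S_b$. By induction, $S_b\le\Delta^{e(b)}$, where $e(b)$ is the number of edges below $b$.

The vector $w^{(s+1)}$ is supported on nodes marked $\ell_{s+1}$, and each node $h$ has at most $\Delta$ such neighbors. So $\|z^{(s+1)}\|_1\le\Delta\|w^{(s+1)}\|_\infty\|z^{(s)}\|_1$, and
$$|a_t|\le\Delta^{m-1}\cdot S_c\cdot\prod_{s=1}^m\|w^{(s)}\|_\infty\le\Delta^{k-1}.$$
In the last step, each edge of $\mathcal T$ other than $\{c,\ell_1\}$ contributes one $\Delta$. The other path edges give the first factor, the edges below $c$ bound the second, and the remaining edges bound the third. ∎

**Proof of Theorem 4.4.** Condition on the magnitudes $|\eta_t|$, and let $L^*$ be the largest. The marks and the signs of the noise remain independent and uniform. Reveal the marks one at a time and then the signs, and consider the sequence
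$$
Z_i=\mathbb E[F(r,0)\mid r_1,\dots,r_i]\quad(0\le i\le N),\qquad
Z_{N+t}=F(r,0)+\sum_{u\le t}a_u\eta_u\quad(1\le t\le kN).
$$
This is a martingale, because $a_t$ is known before the sign of $\eta_t$ is revealed. By Lemma 4.1 and the independence of the marks, it starts at $q^{-q}Q_{\mathcal T}$ and its first $N$ steps have size at most $d^k$. By Lemma 4.3, it ends at $F(r,\eta)$ and its other $kN$ steps have size at most $L^*(d+L^*)^{k-1}$.

All moments of $L^*$ are finite, so averaging over the magnitudes gives $\mathbb E[\mathcal M_{\mathcal T}]=Q_{\mathcal T}$.

Finally, $\Pr[L^*>L]\le kNe^{-\varepsilon L}=\beta/2$. For any magnitudes with $L^*\le L$, Lemma 3.1 with $s=\ln(4/\beta)$ gives
$$|F(r,\eta)-q^{-q}Q_{\mathcal T}|\le\sqrt{2\ln(4/\beta)\big(Nd^{2k}+kNL^2(d+L)^{2k-2}\big)}$$
except with conditional probability $\beta/2$. Multiply by $q^q$ and use $\sqrt{x+y}\le\sqrt x+\sqrt y$. ∎

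### A.2 Proof of the Explicit Constants

**Proof of Theorem 5.1.** By Lemma 4.3, the error is the sampling error $q^qF(r,0)-Q_{\mathcal T}$ plus the noise $q^q\sum_ta_t\eta_t$.

*Sampling error.* Suppose that embeddings $\varphi,\psi$ agree on exactly $s$ vertices. If both can be marked at once, they cover $2q-s$ nodes. Hence the indicators that they are marked, each scaled by $q^q$, have covariance at most $q^s-1$. Only pairs with $s\ge1$ can contribute positively.

Fix $\varphi$ and one of the $q$ possible vertices of agreement, and grow $\psi$ outward from it. Each step has at most $d$ choices, at most one of which gains a factor $q$. So the sum of $q^s$ over these $\psi$ is at most $q(d+q)^k$, and the variance is at most $Nd^kq^2(d+q)^k$. By Chebyshev's inequality, except with probability $\beta/2$,
$$|q^qF(r,0)-Q_{\mathcal T}|\le q\sqrt{2N/\beta}\,\big(d(d+q)\big)^{k/2}. \tag{3}$$
This is at most the first term of (2).

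*Noise when $\lambda\le k^2N$.* Put $\mu=\hat d/q$, $\delta=\sqrt{3\lambda/\mu}$, and $\Delta=(1+\delta)\mu$. Then
$$\delta\le\sqrt{3q\lambda}/\gamma=\varepsilon\sqrt{3/(8q)}\le\min(1,\varepsilon/2),\qquad q\Delta=\hat d+\sqrt{3q\lambda\hat d}\le\hat d+\gamma\sqrt{\hat d}.$$
The variable $d_i^{(\ell)}$ is binomial with mean at most $\mu$. Hence $D=d_i^{(\ell)}+|\eta_i^{(\ell)}|$ satisfies $\mathbb E(1+\delta)^D\le e^{\delta\mu}/(1-\delta/\varepsilon)\le2e^{\delta\mu}$. By Markov's inequality,
$$\Pr[D>\Delta]\le2\big(e^\delta/(1+\delta)^{1+\delta}\big)^\mu\le2e^{-\delta^2\mu/3}=2e^{-\lambda}.$$
Thus $\Delta$ is admissible except with probability $2qNe^{-\lambda}\le\beta/3$.

Let $b_t=a_t/\Delta^{k-1}$ if this lies in $[-1,1]$, and let $b_t=0$ otherwise. Put $W=\varepsilon\sum_tb_t\eta_t$. We apply the usual calculation for Laplace sums [5] conditionally. For $\theta^2\le1/2$,
$$\mathbb E\big[e^{\theta\varepsilon b_t\eta_t}\mid r,\eta_1,\dots,\eta_{t-1}\big]=(1-\theta^2b_t^2)^{-1}\le e^{2\theta^2},$$
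so $\mathbb Ee^{\theta W}\le e^{2\theta^2kN}$. Markov's inequality with $\theta=\pm\sqrt{\lambda/(2k^2N)}$ gives $|W|\le k\sqrt{8\lambda N}$, except with probability $2e^{-\lambda}\le\beta/6$.

When $\Delta$ is admissible, no $b_t$ is truncated. The noise then has size at most
$$q^q\Delta^{k-1}k\sqrt{8\lambda N}/\varepsilon=kq\gamma\sqrt N(q\Delta)^{k-1},$$
which is at most the second term of (2). The failure probabilities add up to at most $\beta$.

*Noise when $\lambda>k^2N$.* In this far tail, $k\ge2$ by hypothesis, and the triangle inequality suffices. Put $B=\lambda/\varepsilon$ and $y=8q/\varepsilon>8$. Since $\varepsilon\le k^2$, we have $d<N\le B$. Except with probability $\beta/12$, all $|\eta_t|\le B$. Then $2B$ is admissible, and the noise has size at most
$$R=q^qkNB(2B)^{k-1}.$$
We have $\gamma^2=qBy$ and $N<\lambda/4$, so the second term of (2) is at least
$$kq\gamma\sqrt N(2\gamma^2)^{k-1}=Ry^{k-1}\sqrt{8/(\lambda N)}\ge5Ry^{k-1}/\lambda.$$
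If $\lambda\le5y^{k-1}$, we are done. Otherwise $\lambda>40$ and $y^k\le\lambda^2$. Using $kN\le\lambda/k$, $2B=y\lambda/(4q)$, and $x\le e^{x/e}$, we get
$$
\frac R{q^q}\le\frac{\lambda^3}k\Big(\frac\lambda{4q}\Big)^k\le\frac{\lambda^3e^{\lambda/10}}k\le\frac{e^{\lambda/2}}{\sqrt{6k}}=\sqrt{2N/\beta}.
$$
Since $(d(d+q))^{k/2}+q^k\le(d+q)^k$ for $k\ge2$, the first term of (2) covers both (3) and $R$. ∎

### A.3 Necessity of the Parameter Restrictions

Both examples use the edgeless graph, so $Q_{\mathcal T}=0$.

**Large $\varepsilon$.** Take a 3-edge path rooted at an endpoint, $\beta=1/2$, and $\varepsilon=\sqrt{\ln N}$. Then $\gamma=O(1)$, and the right side of (2) is $O(\sqrt N)$.

About $N/4$ nodes receive each mark. So, in probability, $S_1=(1+o(1))\sqrt{\ln N}$ and $S_2=(1+o(1))\ln N$. The output is $4^4S_2\sum_{i:r_i=3}\eta_i^{(2)}$. By the central limit theorem, the output divided by $\sqrt{N\ln N}$ converges to a nondegenerate Gaussian. Hence (2) fails with probability tending to one.

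**A single edge and very small $\beta$.** Take $k=1$ and fix $N$. With probability $2^{-N}$, node 1 alone is marked 1, and the output is $4\eta_1^{(0)}$. The right side of (2) is $4\sqrt{2N/\beta}+4\sqrt{8\lambda N}/\varepsilon$. So (2) fails with probability at least
$$2^{-N}\exp\big(-\varepsilon\sqrt{2N/\beta}-\sqrt{8\lambda N}\big).$$
This exceeds $\beta=12Ne^{-\lambda}$ if we first take $\lambda$ large and then take $\varepsilon$ small.
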